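\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lp}{L^2_\pi}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dnorm}[1]{\lVert#1\rVert_{\HH^*}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Consistent Long-Term Forecasting\\ for Ergodic Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

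\begin{document}
\maketitle

\begin{abstract}
We consider forecasting the state distribution of an ergodic Markov process by iterating a kernel estimator of its transfer operator. A theorem of Inzerilli, Kostic, Novelli, Lounici and Pontil says that, after deflation and centering, kernel ridge regression keeps its one-step learning rate over an infinite horizon. We give a short, self-contained proof. The regularity assumption of the theorem implies a \emph{Lasota--Yorke inequality}. Combined with the normal equation of the estimator, it bounds all powers of the estimator and all multi-step errors in one stroke. No resolvent estimate or earlier learning rate is needed, and the only probabilistic input is Bernstein's inequality in Hilbert space. All constants are explicit. Two small examples show that the conditions left implicit in the original statement are necessary.
\end{abstract}

\section{INTRODUCTION}

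Transfer (or Koopman) operators turn a nonlinear stochastic dynamics into a linear one. They can be estimated from pairs of consecutive states by regression in a reproducing kernel Hilbert space (RKHS) \cite{Kostic2022}, and the one-step error of such estimators is well understood \cite{Li2022,Kostic2023}; see \cite{Kachaiev2026} for data taken from a single trajectory. Long horizons are harder, because the estimator must be raised to arbitrarily high powers and may amplify its own errors.

Inzerilli et al.\ \cite{Inzerilli2023} addressed this problem with the \emph{deflate-learn-inflate} (DLI) paradigm; see also the conference version \cite{Kostic2024}.\footnote{Theorem numbers and comments on the original proof refer to the arXiv version \cite{Inzerilli2023}.} Their main result has two parts. The first is a deterministic bound on the forecasting error in terms of the powers of the estimator \cite[Thm.~1]{Inzerilli2023}. The second is a learning rate for kernel ridge regression (KRR) that is uniform in time \cite[Thm.~2]{Inzerilli2023}.

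The difficulty lies in the second part, for which we know of no simpler proof than the original one. That proof uses compactness to locate the spectrum of the transfer operator on the RKHS. It then perturbs the resolvent to control the Kreiss constant of the estimator, and converts this constant into a power bound.\footnote{The conversion is stated in \cite{Inzerilli2023} as $\sup_t\norm{G^t}\le (e/2)\eta(G)^2$, with $\eta(G)$ the Kreiss constant. This inequality does not hold in general: matrices with a bounded Kreiss constant can have arbitrarily large powers as their dimension grows \cite{Spijker2003}. The proof below does not need it.} Separately, it introduces interpolation spaces and an embedding property in order to carry two one-step estimates over from \cite{Kostic2023} to centered features.

We replace these steps by an elementary argument with two norms. Such arguments go back to Doeblin and Fortet \cite{Doeblin1937} and Lasota and Yorke \cite{Lasota1973}, and they underlie the perturbation theorem of Keller and Liverani \cite{Keller1999}. Closest to ours is that of Galatolo, Nisoli and Saussol \cite{Galatolo2015}, who avoid spectral theory by coupling a Lasota--Yorke inequality with an approximation bound in a weak norm. On the statistical side we use whitening and the effective dimension as in Caponnetto and De Vito \cite{Caponnetto2007}. The error decomposition and the telescoping sum in Thm.~\ref{th:det} are those of \cite{Inzerilli2023}.

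\paragraph{Contributions}
(i) We observe that the regularity condition of \cite{Inzerilli2023} yields a Lasota--Yorke inequality between the RKHS norm and the $L^2$ norm.
(ii) We apply the normal equation of KRR directly to the iterates of the estimator. This proves the uniform rate without a separate one-step analysis, and gives an explicit power bound that does not involve the mixing speed or the non-normality of the process.
(iii) We show that the sample-size condition and the process-dependent factors, which the proof in \cite{Inzerilli2023} uses but its statement omits, cannot be dropped.

\paragraph{Paper Organization}
Sec.~\ref{sec:setting} fixes the setting and Sec.~\ref{sec:dli} recalls the DLI forecast. The whole proof is in Sec.~\ref{sec:theory}. Sec.~\ref{sec:examples} contains the examples, on which the proof does not depend.

\paragraph{Notations}
For an operator, $\norm{\cdot}$ is the operator norm, $\rho(\cdot)$ the spectral radius and $\lambda_j(\cdot)$ the $j$-th largest eigenvalue. We write $(u\otimes v)h=\ip{v,h}u$. The Hilbert--Schmidt norm of $u\otimes v$ is $\norm{u}\norm{v}$. Maximum and minimum are denoted by $\vee$ and $\wedge$.

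\section{DISTRIBUTION FORECASTING}\label{sec:setting}

\paragraph{Background.}
Let $(X_t)_{t\ge0}$ be a time-homogeneous Markov chain on a measurable space $\X$, with invariant probability measure $\pi$. Its transfer operator $[A_\pi f](x)=\EE[f(X_1)\mid X_0=x]$ is a contraction of $\Lp$, and both $A_\pi$ and $A_\pi^*$ fix the constant function $\one$. The goal is to predict the law $\mu_t$ of $X_t$. Throughout, $\mu_0$ has a density $q_0=d\mu_0/d\pi\in\Lp$.

Let $(X,Y)$ denote a pair of consecutive states with $X\sim\pi$. We observe i.i.d.\ copies $(x_i,y_i)_{i\le n}$ of $(X,Y)$ and an i.i.d.\ sample $(z_i)_{i\le n_0}$ from $\mu_0$. The empirical measures of the $x_i$, $y_i$ and $z_i$ are $\hpi_x$, $\hpi_y$ and $\hmu_0$.

\paragraph{Kernel Mean Embedding.}
Let $k$ be a measurable kernel with separable RKHS $\HH$, and let $k_x=k(\cdot,x)$. We always assume:
\begin{itemize}
\item[\textbf{(BK)}] \emph{Boundedness.} $k(x,x)\le c_\HH=:\kappa^2$ for $\pi$-almost every $x$.
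\end{itemize}
The embedding of a measure $\nu$ is $k_\nu=\int k_x\,\nu(dx)$. Errors are measured by the maximum mean discrepancy $\dnorm{\nu-\nu'}=\norm{k_\nu-k_{\nu'}}$. Finally, $S_\pi\colon\HH\to\Lp$ is the canonical injection.

\section{DEFLATE-LEARN-INFLATE FORECAST}\label{sec:dli}

We recall the three steps of \cite{Inzerilli2023}. Since only deflated and centered operators matter below, we denote them by plain letters.

\paragraph{Deflate}
Let $J=I-\one\otimes\one$ be the projection onto mean-zero functions, and set $A=A_\pi J=JA_\pi$ and $S=JS_\pi$. Then $\norm{A}\le1$. For $h\in\HH$, the function $A_\pi^tSh=A^tSh$ has mean zero, so $\int h\,d(\mu_t-\pi)=\ip{q_0,A_\pi^tSh}=\ip{q_0-\one,A^tSh}$. Hence
\begin{equation}\label{eq:flow}
k_{\mu_t}-k_\pi=(A^tS)^*(q_0-\one),\qquad t\ge0.
\end{equation}
As in \cite{Inzerilli2023}, we assume throughout that $\rho(A)<1$. By the spectral radius formula,
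\[
s:=\sum_{t\ge0}\norm{A^t}<\infty .
\]

\paragraph{Learn}
Let $\phi(x)=k_x-k_\pi$, so that $[Sh](x)=\ip{h,\phi(x)}$. Since $\EE\phi(X)=0$, the centered covariance and cross-covariance can be written with only one factor centered:
\[
C=S^*S=\EE[\phi(X)\otimes k_X],\qquad T=S^*AS=\EE[\phi(X)\otimes k_Y].
\]
By (BK), $\norm{\phi(X)}\le2\kappa$ and $\norm{S}^2\le\tr C=\EE\norm{\phi(X)}^2\le\kappa^2$. In the same way, the empirical centered operators are
\[
\hC=\frac1n\sum_{i\le n}(k_{x_i}-k_{\hpi_x})\otimes k_{x_i},\qquad
\hT=\frac1n\sum_{i\le n}(k_{x_i}-k_{\hpi_x})\otimes k_{y_i}.
\]
For $\gamma>0$, the centered KRR estimator is $\hG_\gamma=(\hC+\gamma I)^{-1}\hT$. We also write $C_\gamma=C+\gamma I$.

\paragraph{Inflate}
Given an estimator $\hG\colon\HH\to\HH$, the forecast $\hmu_t$ is defined through its embedding,
\begin{equation}\label{eq:forecast}
k_{\hmu_t}=k_{\hpi_y}+(\hG^*)^t(k_{\hmu_0}-k_{\hpi_y}),\qquad t\ge1.
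\end{equation}

\section{UNIFORM FORECASTING BOUNDS}\label{sec:theory}

We begin with the deterministic bound, which holds for any estimator. Set
\[
e_0=\dnorm{\hmu_0-\mu_0},\qquad e_\pi=\dnorm{\hpi_y-\pi},\qquad p(\hG)=\sup_{t\ge0}\norm{\hG^t}.
\]

\begin{theorem}\label{th:det}
For every bounded operator $\hG$ on $\HH$ and every $t\ge1$,
\begin{align}
\dnorm{\hmu_t-\mu_t}&\le\norm{S\hG^t-A^tS}\,\norm{q_0-\one}+\norm{\hG^t}\,(e_0+e_\pi)+e_\pi,\label{eq:split}\\
\norm{S\hG^t-A^tS}&\le s\max_{0\le j<t}\norm{(S\hG-AS)\hG^j}.\label{eq:telescope}
\end{align}
In particular, if $p(\hG)<\infty$, then
$\dnorm{\hmu_t-\mu_t}\le p(\hG)\big(s\norm{S\hG-AS}\norm{q_0}+e_0+e_\pi\big)+e_\pi$.
\end{theorem}

\begin{proof}
By \eqref{eq:forecast}, and \eqref{eq:flow} at times $0$ and $t$,
\[
k_{\hmu_t}-k_{\mu_t}=(S\hG^t-A^tS)^*(q_0-\one)+(\hG^*)^t(k_{\hmu_0}-k_{\mu_0})+\big(I-(\hG^*)^t\big)(k_{\hpi_y}-k_\pi),
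\]
which gives \eqref{eq:split}. The identity $S\hG^t-A^tS=\sum_{j<t}A^{t-1-j}(S\hG-AS)\hG^j$ gives \eqref{eq:telescope}. The last claim follows because $\norm{q_0-\one}\le\norm{q_0}$.
\end{proof}

For KRR, we use the remaining assumptions of \cite[Thm.~2]{Inzerilli2023}, unchanged.
\begin{itemize}
\item[\textbf{(DR)}] \emph{Dense range.} The range of $S_\pi$ is dense in $\Lp$.
\item[\textbf{(RC*)}] \emph{Regularity.} $TT^*\preceq a^2C^{1+\alpha}$, with $a>0$ and $\alpha\in(1,2]$.
\item[\textbf{(SD*)}] \emph{Spectral decay.} $\lambda_j(C)\le b\,j^{-1/\beta}$ for all $j$, with $b>0$ and $\beta\in(0,1]$.
\end{itemize}
Our bounds involve three constants:
\[
K=(4a)^{1/(\alpha-1)},\qquad M=1\vee 2K\kappa,\qquad
c_\beta=\begin{cases}b^\beta/(1-\beta),&\beta<1,\\ \kappa^2,&\beta=1.\end{cases}
\]

The first lemma represents the dynamics on $\HH$. Its part (c) is the Lasota--Yorke inequality: one step of the dynamics contracts the RKHS norm, up to a multiple of the $\Lp$ norm.

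\begin{lemma}\label{lm:reg}
Under \textup{(DR)} and \textup{(RC*)} there is a bounded operator $G$ on $\HH$ such that
\begin{itemize}
\item[\textup{(a)}] $CG=T$ and $SG=AS$;
\item[\textup{(b)}] $\gamma\norm{C_\gamma^{-1/2}G}\le a\gamma^{\alpha/2}$ for all $\gamma>0$;
\item[\textup{(c)}] $\norm{Gh}\le\frac14\norm{h}+K\norm{Sh}$ for all $h\in\HH$.
\end{itemize}
\end{lemma}

\begin{proof}
We factor $T$ as in Douglas' lemma \cite{Douglas1966}. By (RC*), the map $C^{(1+\alpha)/2}h\mapsto T^*h$ is well defined and has norm at most $a$. Extend it by continuity, and by zero on the orthogonal complement of its domain. Its adjoint $B$ satisfies $T=C^{(1+\alpha)/2}B$ and $\norm{B}\le a$. Put $G=C^{(\alpha-1)/2}B$.

(a) Clearly $CG=T$. The range of $SG-AS$ consists of mean-zero functions, so $S_\pi^*(SG-AS)=S^*(SG-AS)=CG-T=0$. By (DR), $S_\pi^*$ is injective.

(b) For $x\ge0$ we have $x^{(\alpha-1)/2}(x+\gamma)^{-1/2}\le(x+\gamma)^{\alpha/2-1}\le\gamma^{\alpha/2-1}$. Apply this to $C$.

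(c) For $x\ge0$ we have $x^{\alpha-1}\le(4a)^{-2}+K^2x^\alpha$: the first term suffices if $x\le K^{-2}$, and the second otherwise. Therefore
\[
\norm{Gh}^2=\ip{C^{\alpha-1}Bh,Bh}\le\frac{\norm{Bh}^2}{16a^2}+K^2\ip{C^\alpha Bh,Bh}\le\frac{\norm{h}^2}{16}+K^2\norm{SGh}^2,
\]
and $\norm{SGh}=\norm{ASh}\le\norm{Sh}$.
\end{proof}

The next lemma is the core of the proof. As long as the iterates of the estimator stay bounded in $\HH$, they follow the true dynamics in $\Lp$. As long as they do that, (c) keeps them bounded in $\HH$.

\begin{lemma}\label{lm:power}
Assume \textup{(DR)} and \textup{(RC*)}, let $\hG=\hG_\gamma$, and suppose that $\eps$ satisfies
\begin{gather}
a\gamma^{\alpha/2}+\norm{C_\gamma^{-1/2}(\hT-T)}+\norm{C_\gamma^{-1/2}(\hC-C)}\le\eps,\label{eq:noise}\\
\eps\,(\gamma^{-1/2}+Ks)\le\tfrac14.\label{eq:small}
\end{gather}
Then $\norm{\hG^t}\le M$ and $\norm{S\hG^t-A^tS}\le Ms\eps$ for all $t\ge1$.
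\end{lemma}

\begin{proof}
Fix $t$. Let $p_t=\max_{0\le j\le t}\norm{\hG^j}$, which is finite, and let $D_j=(\hG-G)\hG^j$. Since $CG=T$, the normal equation $(\hC+\gamma I)\hG=\hT$ can be written as
\[
C_\gamma(\hG-G)=(\hT-T)-(\hC-C)\hG-\gamma G.
\]
Multiply by $C_\gamma^{-1/2}$ on the left and by $\hG^j$ on the right. For $0\le j<t$, Lem.~\ref{lm:reg}(b) and \eqref{eq:noise} give $\norm{C_\gamma^{1/2}D_j}\le\eps p_t$. As $\norm{C_\gamma^{1/2}h}^2=\norm{Sh}^2+\gamma\norm{h}^2$, this implies
\[
\norm{SD_j}\le\eps p_t\qquad\text{and}\qquad\norm{D_j}\le\gamma^{-1/2}\eps p_t .
\]
By Lem.~\ref{lm:reg}(a), $SD_j=(S\hG-AS)\hG^j$. So \eqref{eq:telescope} yields
\begin{equation}\label{eq:weak}
\norm{S\hG^j-A^jS}\le s\eps p_t,\qquad 0\le j\le t,
\end{equation}
and in particular $\norm{S\hG^j}\le\kappa+s\eps p_t$. Now write $\hG^{j+1}=G\hG^j+D_j$. For $0\le j<t$, Lem.~\ref{lm:reg}(c) and \eqref{eq:small} give
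\[
\norm{\hG^{j+1}}\le\tfrac14p_t+K(\kappa+s\eps p_t)+\gamma^{-1/2}\eps p_t\le K\kappa+\tfrac12p_t .
\]
Thus $p_t\le1\vee(K\kappa+p_t/2)$, so $p_t\le M$. Substituting this in \eqref{eq:weak} completes the proof.
\end{proof}

It remains to verify \eqref{eq:noise}. Only one side of each operator is whitened there, so Bernstein's inequality for random vectors is enough. We use it in the following form.\footnote{This is \cite[Thm.~3.4]{Pinelis1994} for the increments $Z_i-\EE Z$, which have norm at most $2R$, combined with the usual bound $(1+w)\ln(1+w)-w\ge w^2/(2+2w/3)$ for $w\ge0$.} Let $Z$ take values in a separable Hilbert space, with $\norm{Z}\le R$ almost surely and $\EE\norm{Z}^2\le\sigma^2$. The mean $\bar Z$ of $m$ independent copies of $Z$ satisfies, for $r>0$,
\[
\PP\{\norm{\bar Z-\EE Z}\ge r\}\le2\exp\Big(-\frac{mr^2}{2\sigma^2+4Rr/3}\Big).
\]
Consequently, for every $L>0$, with probability at least $1-2e^{-L}$,
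\begin{equation}\label{eq:bernstein}
\norm{\bar Z-\EE Z}\le2\sigma\sqrt{L/m}+2RL/m .
\end{equation}

\begin{proposition}\label{prop:conc}
Assume \textup{(SD*)}. Let $\gamma>0$, $\delta\in(0,1)$, $L=\ln(10/\delta)$ and
\begin{equation}\label{eq:eps}
\eps=a\gamma^{\alpha/2}+8\kappa\sqrt{\frac{c_\beta L}{n\gamma^\beta}}+\frac{16\kappa^2L}{n\sqrt\gamma}.
\end{equation}
With probability at least $1-\delta$, inequality \eqref{eq:noise} holds and $e_0\vee e_\pi\le4\kappa\sqrt{L/(n_0\wedge n)}$.
\end{proposition}

\begin{proof}
Let $\xi(x)=C_\gamma^{-1/2}\phi(x)$. Then $\EE\xi(X)=0$, $\norm{\xi(X)}\le2\kappa\gamma^{-1/2}$, and
\[
\EE\norm{\xi(X)}^2=\sum_j\frac{\lambda_j(C)}{\lambda_j(C)+\gamma}\le c_\beta\gamma^{-\beta}.
\]
Indeed, for $\beta=1$ the sum is at most $\tr C/\gamma\le\kappa^2/\gamma$. For $\beta<1$ it is at most $\int_0^\infty\big(1\wedge b\gamma^{-1}w^{-1/\beta}\big)\,dw=c_\beta\gamma^{-\beta}$.

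Apply \eqref{eq:bernstein} to the Hilbert--Schmidt operators $\xi(X)\otimes k_Y$ and $\xi(X)\otimes k_X$ and to the vector $\kappa\,\xi(X)$. In all three cases we may take $R=2\kappa^2\gamma^{-1/2}$ and $\sigma^2=\kappa^2c_\beta\gamma^{-\beta}$, so each deviation is at most $r=(\eps-a\gamma^{\alpha/2})/4$. Since $\norm{k_{\hpi_y}}\le\kappa$, the operator
\[
C_\gamma^{-1/2}(\hT-T)=\Big(\frac1n\sum_{i}\xi(x_i)\otimes k_{y_i}-\EE[\xi(X)\otimes k_Y]\Big)-\Big(\frac1n\sum_i\xi(x_i)\Big)\otimes k_{\hpi_y}
\]
has norm at most $2r$. Replacing outputs by inputs gives the same bound for $C_\gamma^{-1/2}(\hC-C)$. This proves \eqref{eq:noise}.

Next apply \eqref{eq:bernstein} to the vectors $k_{y_i}$ and to the vectors $k_{z_i}$, with $R=\sigma=\kappa$; recall that $\mu_0\ll\pi$. With $\ell=L/(n_0\wedge n)$ we obtain $e_0\vee e_\pi\le2\kappa(\sqrt\ell+\ell)$. This is at most $4\kappa\sqrt\ell$ if $\ell\le1$, and for $\ell>1$ the trivial bound $e_0\vee e_\pi\le2\kappa$ suffices. The five applications fail with total probability at most $10e^{-L}=\delta$.
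\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{th:main}
Assume $\rho(A)<1$, \textup{(BK)}, \textup{(DR)}, \textup{(RC*)} and \textup{(SD*)}. Let $\delta\in(0,1)$, and let $\hmu_t$ be the forecast \eqref{eq:forecast} based on $\hG_\gamma$.
\begin{itemize}
\item[\textup{(i)}] Let $\gamma>0$ and $L=\ln(10/\delta)$, and suppose that the number $\eps$ in \eqref{eq:eps} satisfies \eqref{eq:small}. Then, with probability at least $1-\delta$, we have $p(\hG_\gamma)\le M$ and
\[
\sup_{t\ge1}\dnorm{\hmu_t-\mu_t}\le M\bigg(s\norm{q_0-\one}\,\eps+12\kappa\sqrt{\frac{L}{n_0\wedge n}}\bigg).
\]
\item[\textup{(ii)}] Let $\gamma\asymp n^{-\frac1{\alpha+\beta}}$ and $\eps_n^\star=n^{-\frac{\alpha}{2(\alpha+\beta)}}$. Then \eqref{eq:small} holds for all large enough $n$. For such $n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{t\ge1}\dnorm{\hmu_t-\mu_t}\le c\,\bigg(s\norm{q_0-\one}\,\eps_n^\star\ln\frac2\delta+\sqrt{\frac{\ln(2/\delta)}{n_0\wedge n}}\bigg).
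\end{equation}
Once $\alpha$, $\beta$ and the constants in $\asymp$ are fixed, $c$ depends only on $a$, $b$ and $c_\HH$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) On the event of Prop.~\ref{prop:conc}, Lem.~\ref{lm:power} applies. Insert its two bounds and the bound on $e_0\vee e_\pi$ into \eqref{eq:split}, and use $2M+1\le3M$.

(ii) For this choice of $\gamma$ we have $\gamma^{\alpha/2}\asymp(n\gamma^\beta)^{-1/2}\asymp\eps_n^\star$ and $(n\sqrt\gamma)^{-1}\lesssim n^{-1/2}\le\eps_n^\star$. Also $1\le L\le4\ln(2/\delta)$. Hence $\eps\lesssim\eps_n^\star\ln(2/\delta)$, with a constant of the stated kind. Since $\alpha>1$, both $\eps_n^\star$ and $\eps_n^\star\gamma^{-1/2}\asymp\gamma^{(\alpha-1)/2}$ tend to zero. So \eqref{eq:small} holds for large $n$, and (i) gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Comparison with the printed statements]\label{rem:compare}
For $\delta\le1/2$ we have $\ln(2/\delta)\le2\ln\delta^{-1}$, and \eqref{eq:main} gives the bound of \cite[Thm.~2]{Inzerilli2023},
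\begin{equation}\label{eq:printed}
\dnorm{\hmu_t-\mu_t}\le c'\bigg(\eps_n^\star\ln\delta^{-1}+\sqrt{\frac{\ln\delta^{-1}}{n_0\wedge n}}\bigg)\qquad\text{for all }t\ge1,
\end{equation}
with $c'=2c\,(1\vee s\norm{q_0-\one})$. The statement printed there has no condition on $n$ and lists only $a,b,c_\HH$ in the constant. Its proof, however, takes $n$ large and inherits the factor $s\norm{q_0}$ from \cite[Thm.~1]{Inzerilli2023}. Sec.~\ref{sec:examples} shows that the result is false without either qualification, and that $\ln\delta^{-1}$ cannot be kept as $\delta\to1$.

When the forecast starts from the exact $\mu_0$, so that $e_0=0$, Thm.~\ref{th:det} gives \cite[Thm.~1]{Inzerilli2023} as printed. When it starts from $\hmu_0$, the printed bound has $e_0\vee e_\pi$ where ours has $e_0+e_\pi$. Sec.~\ref{sec:examples} shows that this correction is also needed.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

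We justify Rem.~\ref{rem:compare} with two finite chains. In both, the kernel is strictly positive definite, so (DR) holds.

\paragraph{Two-state chain.}
Let $\X=\{0,1\}$, $k(x,y)=\one_{\{x=y\}}$ and $\pi(\{1\})=\theta\in(0,1/2]$. Let the transition law from $x$ be $r\delta_x+(1-r)\pi$, with $r\in(0,1)$. Put $u=k_1-k_0$ and $\lambda=2\theta(1-\theta)$. Then
\[
A=rJ,\qquad s=\frac1{1-r},\qquad C=\frac\lambda2\,u\otimes u,\qquad T=rC,\qquad\norm{u}^2=2 .
\]
If $r^2\le4\lambda$, all assumptions hold with $\alpha=a=2$ and $\beta=b=c_\HH=1$.

Take $\gamma=\eps_n^\star=n^{-1/3}$, $n_0=n$ and $\mu_0=\delta_1$, so that $\norm{q_0-\one}^2=1/\theta-1$. Both $\hC$ and $\hT$ are multiples of $u\otimes u$, within $O_\PP(n^{-1/2})$ of $C$ and $T$. Hence $\hG_\gamma^*u=\hat r u$, where
\[
\hat r=\frac{r\lambda}{\lambda+\gamma}+O_\PP(n^{-1/2})=r\Big(1-\frac\gamma\lambda\Big)+o_\PP(\gamma).
\]
For fixed $t$, \eqref{eq:forecast} gives $k_{\hmu_t}-k_{\mu_t}=\big[(1-\theta)(\hat r^t-r^t)+O_\PP(n^{-1/2})\big]u$. Therefore
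\begin{equation}\label{eq:limit}
\frac{\dnorm{\hmu_t-\mu_t}}{\eps_n^\star}\longrightarrow\frac{t\,r^t}{\sqrt2\,\theta}\qquad\text{in probability as }n\to\infty.
\end{equation}
The right side of \eqref{eq:printed}, divided by $\eps_n^\star$, tends to $c'\ln\delta^{-1}$. We draw three conclusions.
\begin{itemize}
\item For $\theta=1/2$, $t\ge2$ and $r=1-1/t$, we have $\norm{q_0-\one}=1$ and $s=t$, and the limit in \eqref{eq:limit} is at least $s/3$. So $c'$ must grow linearly with $s$.
\item For $\theta\le1/4$, $r=\sqrt\theta$ and $t=1$, we have $s\le2$, and the limit is at least $\norm{q_0-\one}/\sqrt2$. So $c'$ must grow linearly with $\norm{q_0-\one}$.
\item The limit is positive. So for any fixed $c'$ and any $\delta$ close enough to $1$, the probability of \eqref{eq:printed} tends to zero.
\end{itemize}

For $\theta=1/2$, the value $r=-3/4$ also defines a Markov chain. The operator $\hG=(r/2)\,u\otimes u$ has $S\hG=AS$ and $p(\hG)=1$. Suppose that $k_{\hpi_y}-k_\pi=k_{\mu_0}-k_{\hmu_0}\ne0$. Then the error at $t=1$ equals $(1-2r)e_\pi=\frac52e_\pi$, whereas Thm.~\ref{th:det} with $e_0\vee e_\pi$ in place of $e_0+e_\pi$ would bound it by $2e_\pi$.

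\paragraph{Three-state chain.}
Let the $X_t$, $t\ge1$, be independent and uniform on $\X=\{0,1,2\}$. Take $\mu_0=\delta_2$ and $k(x,y)=2xy+\one_{\{x=y\}}$. Here $A=0$ and $T=0$, so all assumptions hold. The vectors $u=k_1-k_0$ and $v=k_2-k_0$ satisfy $\norm{u}^2=4$ and $\ip{u,v}=5$.

Let $n$ be even and $\gamma<1/4$. With probability at least $9^{-n}$, half of the pairs $(x_i,y_i)$ equal $(0,0)$ and the others equal $(1,2)$. On this event $\hC=\frac14u\otimes u$ and $\hT=\frac14u\otimes v$, so
\[
\hG_\gamma=\frac{u\otimes v}{4(1+\gamma)},\qquad
k_{\hmu_t}=k_{\hpi_y}+\Big(\frac5{4(1+\gamma)}\Big)^t\,\frac v2 ,
\]
and the forecast diverges. Thus no finite uniform bound holds with probability $1-\delta$ when $\delta<9^{-n}$. A condition linking $n$ to $\delta$ is unavoidable.

\section{CONCLUSIONS}

We have reproved the uniform forecasting theorem for the DLI version of KRR from three ingredients: a Lasota--Yorke inequality implied by the regularity condition, the normal equation, and Bernstein's inequality. The proof covers the full range $\alpha\in(1,2]$, $\beta\in(0,1]$ of \cite[Thm.~2]{Inzerilli2023}, at the same rate. It also shows that, with high probability and for large $n$, the transient growth of the estimator is bounded in terms of $a$, $\alpha$ and $c_\HH$ alone. We have not treated the separate result on reduced rank regression in the appendix of \cite{Inzerilli2023}. Independence of the data is used only in Prop.~\ref{prop:conc}, so an extension to a single trajectory would require replacing only that step.

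\end{document}
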